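# Sharp Changes-in-Changes Attrition Corrections in Randomized Experiments with Arbitrary Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghanem, Hirshleifer, Kédagni and Ortiz-Becerra identify average treatment effects under attrition by changes-in-changes, assuming continuity, strict monotonicity and common support. We drop continuity and common support, allow weak monotonicity, and find the exact identified set in a randomized experiment. This set depends on the joint distribution of baseline and follow-up outcomes, which existing changes-in-changes bounds do not use. For binary outcomes we give it in closed form. It can determine the sign of the effect when no method based on the marginal distributions can. For continuous outcomes we obtain all testable implications of the model, and show that the restriction previously stated to be sharp follows from baseline balance alone. With three outcome values the identified set can be disconnected, and with many values computing it is NP-hard.

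## 1 Introduction

Many experiments measure an outcome before treatment and lose part of the sample before measuring it again. Ghanem, Hirshleifer, Kédagni and Ortiz-Becerra (2022), henceforth GHKO, use the baseline measurement to correct for this loss. Following Athey and Imbens (2006), they take each outcome to be a strictly increasing function of a continuous scalar unobservable, whose distribution is stable over time within treatment-response subgroups. Under support conditions, their Propositions 2–5 identify the average treatment effect for respondents (ATE-R) and for the population (ATE). For discrete outcomes they give bounds that do not use random assignment and are not claimed to be sharp.

We determine exactly what this model identifies in a randomized experiment. Outcomes may be continuous, discrete or mixed, and no support condition is imposed. The main result, Proposition 2, characterizes all potential outcome distributions that are compatible with the data.

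The additional information comes from linking the two waves. In the model, one unobservable determines both follow-up potential outcomes. Under random assignment, the respondents in the two arms are therefore two parts of one population, with one pattern of movement between baseline outcomes and follow-up ranks. Attritors must account for any difference between the two observed patterns, and there are only so many attritors at each baseline value.

The characterization has three explicit consequences. For continuous outcomes, the model is compatible with the data exactly when baseline outcomes are balanced and two inequalities hold (Proposition 3). For binary outcomes, the identified set has explicit endpoints and can be strictly smaller than the best bounds available from the separate waves (Proposition 4). For general finite outcomes, it is a union of intervals computed by linear programs, and deciding whether it contains a positive number is NP-hard (Proposition 5).

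The closest work besides GHKO concerns partial identification in the changes-in-changes (CiC) model. Athey and Imbens (2006) give bounds for discrete outcomes and for failures of common support. Ghanem, Kédagni and Mourifié (2023) give sharp two-group bounds for general outcomes, and *Identification Contacts* (2027) treats discrete outcomes with several pre-treatment periods. Our preliminary bounds in Proposition 1 adapt theirs. Sun and Tchetgen Tchetgen (2025) weaken the latent structure behind the continuous CiC formula. Rathnayake et al. (2024) and Viviens (2025) extend the bounds of Lee (2009) to panel designs with sample selection.

Two ideas that we use come from other settings. Bounding the upper envelope of observed distributions is the device behind the instrumental inequality (Pearl, 1995; Manski, 2003; Kitagawa, 2021). Testing rank restrictions through their relation with pre-treatment variables is due to Dong and Shen (2018) and Frandsen and Lefgren (2018).

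Section 2 gives the model and the results. Section 3 relates them to existing corrections, Section 4 gives illustrations, and Section 5 summarizes. Proofs are collected in Appendix A.

## 2 Sharp Attrition Corrections via Changes-in-Changes

### 2.1 Model and Parameters

Let $G\in\{0,1\}$ be the treatment arm, $R(d)$ the potential response, and $R=R(G)$. We observe $(G,R,Y_0)$ for every unit, and $Y_1=Y_1(G)$ when $R=1$. The baseline outcome $Y_0$ is real, and the follow-up potential outcomes lie in a known closed set $\mathbb Y\subseteq\mathbb R$. Write $S=(G,R)$. Both arms contain respondents, and subgroups of probability zero are ignored. The parameters are

$$\text{ATE}=E[Y_1(1)-Y_1(0)],\qquad \text{ATE-R}=E[Y_1(1)-Y_1(0)\mid R=1].$$

Outcomes are generated by

$$Y_0=\mu_0(U_0),\qquad Y_1(d)=\mu_1(d,U_1),$$

where $U_0$ and $U_1$ take values in an interval.

**Assumption 1 (Time Invariance).** $U_0\mid G,R\overset d=U_1\mid G,R$.

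**Assumption 2 (Weak Monotonicity).** The functions $\mu_0$, $\mu_1(0,\cdot)$ and $\mu_1(1,\cdot)$ are nondecreasing.

**Assumption 3 (Random Assignment).** $(Y_0,Y_1(0),Y_1(1),R(0),R(1))\perp G$.

Assumptions 1 and 3 are Assumptions 1.1 and 3 of GHKO. Assumption 2 weakens their Assumption 2. Their continuity and support conditions are omitted.

A *structure* consists of the three functions and a law for $(U_0,U_1,R(0),R(1),G)$. The *identified set* of a parameter is the set of its values over structures that satisfy the assumptions and reproduce the distribution of the data. It is empty when the data refute the assumptions.

We write $F$ and $H_d$ for the distribution functions of $Y_0$ and $Y_1(d)$, and use the same symbols for the corresponding measures. Inverses denote quantile functions. Also let

$$F_{0,s}(x)=P(Y_0\le x\mid S=s),\qquad F_{1,d}(y)=P(Y_1\le y\mid G=d,R=1).$$

We first express Assumptions 1 and 2 without unobservables. Two variables $A,B$ are *comonotone* if the events $\{A\le a\}$ and $\{B\le b\}$ are nested, up to null sets, for all $a,b$. Their joint distribution function is then the minimum of the two marginal ones.

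**Lemma 1.** *Fix a law for $(Y_0,Y_1(0),Y_1(1),S)$, where $S$ is any finitely valued variable. It has a representation satisfying Assumption 2 and $U_0\mid S\overset d=U_1\mid S$ if and only if:*

1. *$Y_1(0)$ and $Y_1(1)$ are comonotone;*
2. *for each $d,x,y$, the differences $P(Y_1(d)\le y,S=s)-P(Y_0\le x,S=s)$ are nonnegative for all $s$ or nonpositive for all $s$.*

*In that case one can take $U_0$ and $U_1$ uniform on $(0,1)$, with $\mu_0=F^{-1}$ and $\mu_1(d,\cdot)=H_d^{-1}$.*

### 2.2 Identification Results

#### 2.2.1 Identification from the Separate Waves

For $s\ne(d,1)$, define

$$\underline F_{d,s}(y)=\sup\{F_{0,s}(x):F_{0,(d,1)}(x)<F_{1,d}(y)\},$$

$$\overline F_{d,s}(y)=\inf\{F_{0,s}(x):F_{0,(d,1)}(x)>F_{1,d}(y)\},$$

with $\sup\emptyset=0$ and $\inf\emptyset=1$. For $s=(d,1)$, set both equal to $F_{1,d}$. Condition 2 of Lemma 1 gives

$$\underline F_{d,s}\le F_{Y_1(d)\mid S=s}\le\overline F_{d,s}.\tag{1}$$

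When $\mathbb Y$ is bounded, with endpoints $y_*$ and $y^*$, put

$$\underline m_{d,s}=y^*-\int_{y_*}^{y^*}\overline F_{d,s}(y)\,dy,\qquad \overline m_{d,s}=y^*-\int_{y_*}^{y^*}\underline F_{d,s}(y)\,dy,$$

$$\underline\tau=E[\underline m_{1,S}\mid G=1]-E[\overline m_{0,S}\mid G=0],\qquad \overline\tau=E[\overline m_{1,S}\mid G=1]-E[\underline m_{0,S}\mid G=0].$$

**Proposition 1 (Bounds from the Separate Waves).** *Let $\mathbb Y$ be bounded.*

*(i) Under Assumptions 1 and 2 alone, for any distribution of the data and any nonempty set $A$ of subgroups, the identified set of $E[Y_1(1)-Y_1(0)\mid S\in A]$ has smallest and largest elements*

$$E[\underline m_{1,S}-\overline m_{0,S}\mid S\in A]\quad\text{and}\quad E[\overline m_{1,S}-\underline m_{0,S}\mid S\in A].$$

*(ii) Under Assumptions 1–3, $\text{ATE}\in[\underline\tau,\overline\tau]$. If $Y_0\perp G$, every point of this interval is the ATE of a structure that satisfies Assumptions 1–3 and reproduces the law of $S$ and all the $F_{0,s}$ and $F_{1,d}$.*

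By part (i), linking the waves cannot improve the bounds without random assignment. By part (ii), $[\underline\tau,\overline\tau]$ is the most that any method can deliver in an experiment if it does not link them.

**Corollary 1 (Point Identification).** *Suppose that Assumptions 1 and 2 hold and that $\underline F_{d,s}=\overline F_{d,s}$ almost everywhere on $(\inf\mathbb Y,\sup\mathbb Y)$, where $s\neq(d,1)$. Then in subgroup $s$,*

$$Y_1(d)\overset d=F_{1,d}^{-1}\big(F_{0,(d,1)}(Y_0)\big).$$

*The condition holds if the baseline support of $s$ is contained in that of $(d,1)$ and either:*

*(a) $Y_0$ has no atoms; or*

*(b) $\mathbb Y\subseteq[0,\infty)$, the only atom of $Y_0$ is zero, and $F_{1,d}(0)>F_{0,(d,1)}(0)$.*

Case (a) gives the formulas of GHKO with no restriction on the follow-up distribution. Case (b) covers outcomes with a growing mass at zero.

#### 2.2.2 The Identified Set under Random Assignment

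Let $P_g(\cdot)=P((Y_0,Y_1)\in\cdot,\ R=1\mid G=g)$. This measure is observed. Its unobserved counterpart is

$$\nu_g(\cdot)=P\big((Y_0,Y_1(0),Y_1(1))\in\cdot,\ R(g)=1\big).$$

The ATE is a linear functional of $(H_0,H_1)$, and the ATE-R is a linear functional of $(\nu_0,\nu_1)$ with observed weights. Let $\Gamma$ be the comonotone law with marginals $H_0,H_1$. Write $\nu_0\vee\nu_1$ for the smallest measure that is at least as large as both. Its density with respect to $\nu_0+\nu_1$ is the maximum of their densities.

**Proposition 2 (Sharp Identification under Random Assignment).** *Let $H_0,H_1$ be distributions on $\mathbb Y$, and let $\nu_0,\nu_1$ be finite measures on $\mathbb R\times\mathbb Y^2$. They arise from a structure that satisfies Assumptions 1–3 and reproduces the data if and only if $Y_0\perp G$ and the following hold.*

*(a) For each $g$, the $(Y_0,Y_1(g))$-marginal of $\nu_g$ is $P_g$.*

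*(b) For all $g,d,x,y$, the number $\nu_g(Y_1(d)\le y)-\nu_g(Y_0\le x)$ lies weakly between $0$ and $H_d(y)-F(x)$.*

*(c) As measures, the $Y_0$-marginal of $\nu_0\vee\nu_1$ is at most $F$, and its $(Y_1(0),Y_1(1))$-marginal is at most $\Gamma$.*

The bounds in Proposition 1(ii) come from condition (b) with $d=g$. Condition (c) ties the arms together. When $H_0$ and $H_1$ are continuous, either potential outcome is a function of the other under $\Gamma$. Conditions (a) and (c) then leave one candidate for each $\nu_g$, so the conditions can be checked directly.

**Remark 1 (Time Invariance in One Arm).** If Assumption 1 is imposed in only one arm, the proposition holds with (b) required only for that value of $g$. Response in the other arm may then depend on the follow-up outcome in any way.

#### 2.2.3 Continuous Outcomes

Let $T_g=F_{0,(g,1)}^{-1}\circ F_{1,g}$ be the transformation in Lemma 1 of GHKO, which puts follow-up outcomes on the baseline scale. Define the observable objects

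$$\lambda_g(\cdot)=P\big((Y_0,T_g(Y_1))\in\cdot,\ R=1\mid G=g\big),\qquad \alpha_g(A)=P(Y_0\in A,R=0\mid G=g).$$

Let $|\lambda_1-\lambda_0|$ be the total variation measure of the difference.

**Proposition 3 (All Testable Implications for Continuous Outcomes).** *Suppose that $F$, $F_{1,0}$ and $F_{1,1}$ are continuous. The data are compatible with Assumptions 1–3 if and only if $Y_0\perp G$ and, for every Borel set $A$,*

$$|\lambda_1-\lambda_0|(A\times\mathbb R)\le\alpha_0(A)+\alpha_1(A),\qquad |\lambda_1-\lambda_0|(\mathbb R\times A)\le\alpha_0(A)+\alpha_1(A).\tag{2}$$

*In that case the distributions of $Y_1(g)$ among the attritors of arm $g$, for $g=0,1$, can be any two distributions on $\mathbb Y$ satisfying (1). For bounded $\mathbb Y$, the identified set of the ATE is $[\underline\tau,\overline\tau]$.*

In words, movements out of any range of outcomes can differ between the arms by no more than the attrition in that range. The same holds for movements into it.

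**Remark 2 (Stronger Versions of the Model).** The structure constructed in the proof satisfies $(U_0,U_1,R(0),R(1))\perp G$. Suppose in addition that the baseline supports of the subgroups are one common interval and the respondents' follow-up supports are intervals. Its structural functions are then strictly increasing, and its unobservables have common support. Thus balance and (2) are also the complete testable implications of the original GHKO model for such data. For discrete outcomes, our sharpness statements refer to Assumptions 1–3 as written.

#### 2.2.4 Discrete Outcomes

Suppose first that $Y_0\in\{0,1\}$ and $\mathbb Y=\{0,1\}$. With all probabilities conditional on $G=g$, define the observed inflow and outflow

$$i_g=P(Y_0=0,Y_1=1,R=1),\qquad o_g=P(Y_0=1,Y_1=0,R=1).$$

Let $r_g(x)=P(Y_0=x,R=1)$ and $a_g(x)=P(Y_0=x,R=0)$, and set

$$b_g=\min\{\max(i_g,o_g),\,r_g(0),\,r_g(1)\},\qquad c_g=\min\{a_g(0),a_g(1)\}.$$

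Writing $\bar g=1-g$ and $z^+=\max(z,0)$, also set

$$t_g=\min\{(o_{\bar g}-o_g)^+,c_g\},\qquad \gamma_g=\big(i_g+t_g-i_{\bar g}-a_{\bar g}(0)\big)^++\big(o_{\bar g}-o_g-t_g\big)^+.$$

**Proposition 4 (Binary Outcomes).** *Suppose that $Y_0\perp G$ and $i_g\ne o_g$ for both $g$. Under Assumptions 1–3, the identified set of the ATE is empty unless*

$$\min(i_{\bar g},o_{\bar g})\le b_g+c_g\qquad\text{for }g=0,1.\tag{3}$$

*Suppose that (3) holds.*

*(i) If $i_0-o_0$ and $i_1-o_1$ have opposite signs, the identified set is $[\underline\tau,\overline\tau]$.*

*(ii) If both are positive, the identified set is*

$$\begin{cases}[\underline\tau,\overline\tau]&\text{if }\gamma_0=\gamma_1=0,\\ [\gamma_1,\overline\tau]&\text{if }\gamma_0=0<\gamma_1,\\ [\underline\tau,-\gamma_0]&\text{if }\gamma_1=0<\gamma_0,\\ \emptyset&\text{if }\gamma_0,\gamma_1>0.\end{cases}$$

If both are negative, apply (ii) to one minus the outcome and change the sign. Ties $i_g=o_g$ are covered by the next result.

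**Proposition 5 (Finite Outcomes).** *Suppose that $Y_0$ takes $J$ values and $\mathbb Y$ has $M$ elements, and maintain Assumptions 1–3.*

*(i) The identified sets of the ATE and the ATE-R are each a union of at most $(J+2M)^{2M}$ closed intervals, whose endpoints are values of linear programs of polynomial size.*

*(ii) When $J$ and $M$ are unrestricted, it is NP-hard to decide whether the identified set of the ATE contains a positive number. This holds even for frequency tables with polynomially bounded counts that are known to be compatible with the assumptions.*

For a fixed number of follow-up categories, the sharp set can therefore be computed in polynomial time. Unless P = NP, no formula computable in polynomial time gives sharp bounds for all finite outcomes.

## 3 Relation to Existing Attrition Corrections

### 3.1 The GHKO Specification Test

Remark 2 of GHKO proposes comparing the CiC-imputed effects on the treated and the untreated. It states that the sharp testable restriction is equality across arms of the baseline distribution and of both imputed potential outcome distributions.

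For continuous outcomes, their formulas assign to $Y_1(d)$, in every subgroup, the distribution of the same function $F_{1,d}^{-1}\circ F_{0,(d,1)}$ of $Y_0$. This includes the subgroup $(d,1)$ itself. All these equalities therefore follow from $Y_0\perp G$, whether or not the CiC assumptions hold.

Condition (2) does not follow from balance. Let 10% of each arm drop out completely at random, and let ranks be preserved among controls and reversed among the treated. With $A=\mathbb R$, the left side of (2) is $1.8$ and the right side is $0.2$.

Condition (2) can also detect a failure of time invariance alone.

**Example 1.** Let $(U_0,U_1)$ be standard bivariate normal with correlation $\rho\in(0,1)$, independent of $G$. Let $Y_0=U_0$ and $Y_1(d)=U_1+d$. Treated units with $Y_0<0$ drop out with probability one half, and everyone else responds.

Taking $A=(0,\infty)$ in (2) requires $T_1(U_1+1)\overset d=U_1$ given $U_0>0$. Since $T_1$ is increasing, this forces $T_1(U_1+1)=U_1$. Then $U_0$ and $U_1$ would have the same law among treated respondents. But their means in that subgroup are positive and have ratio $\rho$. Hence (2) fails. $\square$

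### 3.2 Other Bounds

For discrete outcomes, (1) agrees with the Athey–Imbens bounds used by GHKO, except where a follow-up cumulative probability ties with a baseline one. At such ties their support condition has force. Those bounds, and the bounds of Ghanem, Kédagni and Mourifié (2023), use each wave separately. Propositions 1(ii) and 4 show that this loses information in an experiment.

Lee (2009) assumes $R(1)\ge R(0)$, which we do not need. In the setting of Proposition 3, this assumption is jointly compatible with Assumptions 1–3 exactly when $Y_0\perp G$ and $\lambda_0\le\lambda_1$. We show this at the end of the proof of that proposition.

## 4 Illustrations

### 4.1 Two Numerical Examples

**Example 2 (The Link Determines the Sign).** Let the outcome be binary with $P(Y_0=1)=1/2$. In both arms let $a_g(0)=0.10$, $a_g(1)=0.02$ and $i_g=0.15$. Let $o_0=0.10$ and $o_1=0.03$. The separate waves give $[\underline\tau,\overline\tau]=[-0.03,0.17]$. Proposition 4 gives $[0.05,0.17]$.

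To see why, note that at least $0.10$ of the population moves from one to zero without treatment, and at most $0.05$ does so with treatment. Treatment thus raises the outcome for some units. By comonotonicity it lowers the outcome for none. Shaikh and Vytlacil (2011) use a similar common-sign argument in instrumental variable models. $\square$

**Example 3 (A Disconnected Set).** Let $\mathbb Y=\{0,1,2\}$. Each arm has the following frequencies out of 20.

| $Y_0$ | Control respondents, $Y_1=0,1,2$ | Treated respondents, $Y_1=0,1,2$ | Attritors in each arm |
|---|---|---|---|
| 0 | 1, 2, 3 | 2, 1, 3 | 1 |
| 1 | 1, 2, 3 | 1, 2, 3 | 0 |
| 2 | 1, 2, 3 | 0, 3, 3 | 1 |

The arms look identical in each wave, and $[\underline\tau,\overline\tau]=[-0.05,0.05]$. The identified set is the two-point set $\{-0.05,0.05\}$, as verified in the appendix. A zero effect is ruled out although the sign is unknown. $\square$

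### 4.2 Progresa

GHKO study production animals in the *Progresa* experiment. Attrition is 13.2% among the treated and 10.6% among controls. Their ownership rates are as follows.

| | Respondents, baseline | Respondents, follow-up | Attritors, baseline |
|---|---|---|---|
| Treated | 0.818 | 0.762 | 0.733 |
| Control | 0.828 | 0.706 | 0.699 |

For ownership they report CiC bounds of $[-0.357,0.541]$ on the ATE. The rounded figures above give $[\underline\tau,\overline\tau]=[-0.044,0.127]$. Most of this gain comes from using random assignment, since the worst-case bounds of Horowitz and Manski (2000) are $[-0.076,0.162]$. Proposition 4 would require the transition frequencies, which are not reported.

Their main outcome, the value of the animals, has a mass at zero and so falls outside their point identification results. Among respondents this mass grows in both arms. If the positive baseline values are continuous and the supports are nested, Corollary 1(b) justifies their formula. These calculations ignore sampling error.

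## 5 Conclusion

We have characterized what the CiC attrition model identifies in a randomized experiment, for any real outcome and without support conditions. For continuous outcomes, the link between the waves supplies all testable content beyond baseline balance. For discrete outcomes it also narrows the identified set. Researchers using this correction should therefore report the joint distribution of the two waves in each arm. Inference for the identified sets and for condition (2) is not addressed here.

## Appendix A. Proofs of the Main Results

**Proof (Lemma 1).** Suppose that a representation exists. The sets $\{u:\mu_0(u)\le x\}$ and $\{u:\mu_1(d,u)\le y\}$ are lower subsets of an interval, so any two are nested. This gives condition 1. Since $(U_0,S)\overset d=(U_1,S)$, it also gives condition 2.

Conversely, consider the vectors

$$v(x)=\big(P(Y_0\le x,S=s)\big)_s,\qquad v_d(y)=\big(P(Y_1(d)\le y,S=s)\big)_s.$$

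By the two conditions, any two of them are ordered coordinatewise. Their closure is thus a compact chain containing $0$ and $(P(S=s))_s$.

On a chain, the $\ell^1$ distance between two vectors equals the absolute difference of their coordinate sums. The coordinate sum is therefore an isometry onto a closed subset of $[0,1]$. Invert it and interpolate linearly across the gaps. This gives a continuous, coordinatewise nondecreasing path $\Lambda$ with

$$\sum_s\Lambda_s(t)=t,\qquad \Lambda(F(x))=v(x),\qquad \Lambda(H_d(y))=v_d(y).$$

Let $(V,S')$ satisfy $P(V\le t,S'=s)=\Lambda_s(t)$. Then $V$ is uniform and $(F^{-1}(V),S')\overset d=(Y_0,S)$. By condition 1,

$$\Lambda_s\big(\min\{H_0(y),H_1(y')\}\big)=P(Y_1(0)\le y,Y_1(1)\le y',S=s).$$

Hence $(H_0^{-1}(V),H_1^{-1}(V),S')\overset d=(Y_1(0),Y_1(1),S)$.

Draw $U_0$ from the conditional law of $V$ given $(F^{-1}(V),S')$, evaluated at $(Y_0,S)$. Draw $U_1$ from the conditional law of $V$ given $(H_0^{-1}(V),H_1^{-1}(V),S')$, evaluated at $(Y_1(0),Y_1(1),S)$. The outcome equations hold almost surely, and both $(U_0,S)$ and $(U_1,S)$ have the law of $(V,S')$. $\square$

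**Proof (Proposition 1).** Validity of the bounds follows by integrating (1). In (ii) we also use $E[Y_1(d)]=E[Y_1(d)\mid G=d]$.

(i) We attain the upper bound. The lower bound follows by exchanging the arms.

Let $\mathcal C$ be the closure of $\{(F_{0,s}(x))_s:x\in\mathbb R\}$, a compact chain from $\mathbf 0$ to $\mathbf 1$. Fix $y,y'$, and put $p=F_{1,1}(y)$ and $q=F_{1,0}(y')$. Define two elements of $\mathcal C$ by

$$b=\sup\{v\in\mathcal C:v_{(1,1)}<p\},\qquad c=\inf\{v\in\mathcal C:v_{(0,1)}>q\},$$

with $\sup\emptyset=\mathbf 0$ and $\inf\emptyset=\mathbf 1$. The vector $\ell=(\underline F_{1,s}(y))_s$ is $b$ with its $(1,1)$ coordinate raised to $p$. The vector $u=(\overline F_{0,s}(y'))_s$ is $c$ with its $(0,1)$ coordinate lowered to $q$.

Take $v\in\mathcal C$. If $v\le b$, then $v\le\ell$. Otherwise $v\ge b$ and $v_{(1,1)}\ge p$, so $v\ge\ell$. In the same way, $u$ is comparable with every element of $\mathcal C$.

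If $c\le b$, then $u\le\ell$. Otherwise $b\le c$, $c_{(1,1)}\ge p$ and $b_{(0,1)}\le q$, so $\ell\le u$.

Replace $\underline F_{1,s}$ and $\overline F_{0,s}$ by their right limits, and set them to zero below $y_*$ and to one from $y^*$ on. This preserves comparability and the integrals. The results are distribution functions on $\mathbb Y$, because they are constant on its gaps.

Within each subgroup, couple these two distributions comonotonically. Comparability of $\ell$ and $u$ makes the pair comonotone in the whole population. Draw $Y_0$ from its observed law given $S$ and, for respondents, given $Y_1$. The resulting law reproduces the data, satisfies the conditions of Lemma 1, and attains the upper bound in every subgroup.

(ii) Let $\Phi_g$ be any distribution on $\mathbb Y$ satisfying (1) for $d=g$ and $s=(g,0)$. Set

$$H_g=P(R=1\mid G=g)F_{1,g}+P(R=0\mid G=g)\Phi_g.$$

Apply Lemma 1 within arm $g$, with $S=R$. Take both potential outcomes equal to one variable, which is $Y_1$ for respondents and has law $\Phi_g$ for attritors. With two subgroups, condition 2 is exactly (1). We obtain the following fact, which does not require bounded $\mathbb Y$:

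$(*)$ There is a pair $(V,R')$, with $V$ uniform, such that $(F^{-1}(V),R')$ has the law of $(Y_0,R)$ given $G=g$, and $H_g^{-1}(V)$ has law $F_{1,g}$ given $R'=1$.

Let $\pi_g(v)=P(R'=1\mid V=v)$. Take $U_0=U_1$ uniform, let $R(g)=1$ with probability $\pi_g(U_1)$, and draw $G$ independently. With structural functions $F^{-1},H_0^{-1},H_1^{-1}$, this structure has the required properties.

By the argument in (i), the modified lower and upper bounds are both possible choices of $\Phi_g$. So are their mixtures, and these give every point of $[\underline\tau,\overline\tau]$. $\square$

**Proof (Corollary 1).** Put $p=F_{1,d}(y)$. The imputed variable has distribution function $P(F_{0,(d,1)}(Y_0)\le p\mid S=s)$, which lies between the bounds in (1). The first claim follows by right-continuity.

Let $x_-=\sup\{x:F_{0,(d,1)}(x)<p\}$ and $x_+=\inf\{x:F_{0,(d,1)}(x)>p\}$, allowing infinite values. The gap between the bounds is at most $P(x_-\le Y_0\le x_+\mid S=s)$. The open interval has no mass in subgroup $(d,1)$, hence none in $s$. In case (a) its endpoints are not atoms. In case (b) the same holds for $y\ge0$, since then $x_->0$. $\square$

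**Proof (Proposition 2).** *Necessity.* Assumption 3 gives $Y_0\perp G$ and (a).

Let $\delta$ be the number in (b). Within arm $g$, the two differences in condition 2 of Lemma 1 are $\delta$ and $H_d(y)-F(x)-\delta$. They have the same weak sign exactly when (b) holds.

Finally, the law of $(Y_0,Y_1(0),Y_1(1))$ is at least as large as both $\nu_0$ and $\nu_1$. Its marginals are $F$ and, by Lemma 1, $\Gamma$. This gives (c).

*Sufficiency.* Subtract the two marginals of $\nu_0\vee\nu_1$ from $F$ and $\Gamma$. By (c), the remainders $F'$ and $\Gamma'$ are nonnegative measures, and they have the same mass $\kappa$. Put

$$C=(\nu_0\vee\nu_1)+\kappa^{-1}F'\otimes\Gamma',\tag{4}$$

omitting the last term if $\kappa=0$. Then $C$ is a probability law with marginals $F$ and $\Gamma$, and $C\ge\nu_g$.

Draw the three outcomes from $C$. Set $R(g)=1\{\xi\le d\nu_g/dC\}$ for an independent uniform $\xi$, and draw $G$ independently with its observed law. Assumption 3 holds. The respondents' data are reproduced by (a). The attritors' baseline measure is $F$ minus that of the respondents, which matches the data because $Y_0\perp G$.

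By (b), Lemma 1 applies within each arm with $S=R(g)$. It yields the same structural functions $F^{-1},H_0^{-1},H_1^{-1}$ in both arms. Hence Assumptions 1 and 2 hold.

For Remark 1, apply the lemma with constant $S$ in the unrestricted arm. $\square$

**Proof (Proposition 3).** Among the respondents of arm $g$, $F_{1,g}(Y_1)$ is uniform. Hence $(T_g(Y_1),Y_1)$ is the comonotone coupling of $F_{0,(g,1)}$ and $F_{1,g}$. Under $Y_0\perp G$, both marginals of $\lambda_g$ therefore equal $F-\alpha_g$. Since

$$2(\lambda_0\vee\lambda_1)=\lambda_0+\lambda_1+|\lambda_1-\lambda_0|,$$

condition (2) says that both marginals of $\lambda_0\vee\lambda_1$ are at most $F$.

*Necessity.* By Lemma 1 and Assumption 3, we may take $U_t$ uniform within each arm, with structural functions $F^{-1},H_0^{-1},H_1^{-1}$. Among the respondents of arm $g$, the pair $(F^{-1}(U_1),Y_1)$ is the same comonotone coupling. Thus $F^{-1}(U_1)=T_g(Y_1)$ almost surely in that subgroup.

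Let $Z=Y_1(0)+Y_1(1)=(H_0^{-1}+H_1^{-1})(U_1)$. Let $E$ be the event that $Z$ is not an atom of its distribution $F_Z$. On $E$ we have $F_Z(Z)=U_1$. On a level set of $H_0^{-1}+H_1^{-1}$ both summands are constant, so continuity of $F_{1,g}$ implies that almost every respondent belongs to $E$.

By Assumption 3, with $W=(Y_0,F^{-1}(F_Z(Z)))$ on $E$,

$$\lambda_g(\cdot)=P(W\in\cdot,\ E,\ R(g)=1)\le P(W\in\cdot,\ E).\tag{5}$$

The right side does not depend on $g$, and both its marginals are at most $F$. This gives (2).

*Sufficiency.* As in (4), complete $\lambda_0\vee\lambda_1$ to a law $C$ with both marginals $F$. Draw $(X,X')\sim C$, set $R(g)=1\{\xi\le d\lambda_g/dC\}$, and draw $G$ independently. Put $U_0=F(X)$ and $U_1=F(X')$. Each of $\lambda_g$ and $C-\lambda_g$ has equal marginals, so Assumption 1 holds.

Choose any attritor distributions $\Phi_0,\Phi_1$ on $\mathbb Y$ satisfying (1), and define $H_g$ as in the proof of Proposition 1(ii). Take $\mu_0=F^{-1}$ and $\mu_1(g,\cdot)=H_g^{-1}$. By $(*)$, the law of $(T_g(Y_1),Y_1)$ among respondents is that of $(F^{-1}(V),H_g^{-1}(V))$ given $R'=1$. Since $F(F^{-1}(V))=V$, it follows that

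$$H_g^{-1}\big(F(T_g(Y_1))\big)=Y_1$$

almost surely among these respondents. The structure therefore reproduces $P_g$, and its attritors have distributions $\Phi_g$.

It remains to check that such $\Phi_g$ exist. For bounded $\mathbb Y$ this was shown in Proposition 1. For unbounded $\mathbb Y$, the imputed law in Corollary 1 serves whenever it is finite. The exception is when attritors lie beyond an end of the respondents' baseline support and $F_{1,g}$ has unbounded support on that side. Then (1) forces infinite outcomes for these attritors, so compatibility holds only if infinite values are admitted. With real outcomes, the sufficiency claim requires that this case be excluded, as it is by bounded $\mathbb Y$ or by the support conditions of GHKO.

Finally, $R(1)\ge R(0)$ implies $\lambda_0\le\lambda_1$ by (5). Conversely, $\lambda_0\le\lambda_1$ implies (2), and the construction then has $R(1)\ge R(0)$. $\square$

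**Proof (Proposition 4).** Describe an event $D$ by its *coordinates* $P(Y_0=0,D)$ and $P(Y_0=1,D^c)$, conditional on the arm. Each coordinate is the sum of a respondent part and an attritor part. Enlarging $D$ raises the first coordinate and lowers the second.

In a structure, the events $E_d=\{Y_1(d)=1\}$ and $B=\{\mu_0(U_1)=1\}$ are nested. By Assumption 3, $E_g$ has the same coordinates in both arms, namely

$$(I_g,O_g)=(i_g+i_g',\ o_g+o_g'),\qquad 0\le i_g'\le a_g(0),\quad 0\le o_g'\le a_g(1).$$

We have $\text{ATE}=(I_1-I_0)+(O_0-O_1)$.

By Assumption 1, the two coordinates of $B$ are equal within each subgroup. Let $w_g$ be their common value in arm $g$. Adding the ranges of the respondent and attritor parts gives

$$B\subseteq E_g:\quad o_g\le i_g,\quad o_g'\le i_g',\quad w_g\in W_g=[O_g,\ b_g+\min(i_g',c_g)]\subseteq[O_g,I_g],$$

$$E_g\subseteq B:\quad i_g\le o_g,\quad i_g'\le o_g',\quad w_g\in W_g=[I_g,\ b_g+\min(o_g',c_g)]\subseteq[I_g,O_g].$$

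Conversely, fix an order of the three events. Suppose that these conditions hold and that, for each $g$, the points $(I_0,O_0)$, $(I_1,O_1)$ and $(w_g,w_g)$ are ordered accordingly. In arm $g$, split $w_g$ into a respondent part and an attritor part within their ranges. Split each coordinate of $E_{\bar g}$ by interpolating linearly between its neighbors in the order, using the empty event and the whole space as ends.

The parts are then ordered in each subgroup, so nested events realize them. The law of the three outcomes is the same in both arms, which gives (a) and (c) of Proposition 2. Condition (b) holds because $B$ is nested with each $E_d$ and has the probability of $\{Y_0=1\}$ in each subgroup. The listed conditions are therefore also sufficient.

(i) By symmetry, suppose that $i_1>o_1$ and $i_0<o_0$. The order must be $E_0\subseteq B\subseteq E_1$. This requires $I_0\le w_1$ and $O_1\le w_0$, which imply (3).

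Under (3), the intervals $[\min(i_g,o_g),b_g+c_g]$ share a point $w$. Choose $z_g\in[0,c_g]$ with $w-z_g\in[\min(i_g,o_g),b_g]$. At $i_g'=o_g'=z_g$ we have $w\in W_0\cap W_1$. This choice is feasible, and its ATE is $\underline\tau$.

Now move linearly to $(i_0',o_0',i_1',o_1')=(0,a_0(1),a_1(0),0)$. Both intervals $W_g$ grow, so feasibility is preserved, and the ATE runs up to $\overline\tau$.

(ii) Now $B\subseteq E_0\cap E_1$. Consider the order $E_0\subseteq E_1$. Eliminating $w_0$ and $w_1$ leaves the convex set

$$0\le o_g'\le\min(i_g',c_g),\quad i_g'\le a_g(0),\quad I_0\le I_1,\quad O_1\le O_0\le b_1+\min(i_1',c_1).\tag{6}$$

Suppose that it is nonempty. Then $(o_1-o_0)^+\le o_0'\le c_0$, so $t_0=(o_1-o_0)^+\le i_0'$. Also $i_0+t_0\le I_0\le i_1+a_1(0)$. Hence $\gamma_0=0$. Moreover $o_0\le b_1+c_1$ and $o_1\le o_0+c_0\le b_0+c_0$, which is (3). Every point of (6) satisfies

$$\text{ATE}\ge\big(i_1+o_1'-i_0-a_0(0)\big)^++(o_0-o_1-o_1')^+.$$

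The right side is nonincreasing in $o_1'$ up to $o_0-o_1$ and nondecreasing afterward. Its minimum on $[0,c_1]$ is attained at $t_1$ and equals $\gamma_1$.

Conversely, suppose that $\gamma_0=0$ and (3) holds. The point $(i_0',o_0',i_1',o_1')=(t_0,t_0,a_1(0),0)$ satisfies (6), and its ATE is $\overline\tau$.

Next take $o_g'=t_g$, and choose $i_g'\in[t_g,a_g(0)]$ so that $I_1-I_0=(i_1+t_1-i_0-a_0(0))^+$. This is possible because the largest available difference, $i_1+a_1(0)-i_0-t_0$, is nonnegative. We have $O_0=\max(o_0,o_1)$ and $O_0-O_1=(o_0-o_1-t_1)^+$. Also $O_0\le b_1+t_1$, by $o_1\le b_1$ and (3). This point satisfies (6), and its ATE is $\gamma_1$.

Thus the order $E_0\subseteq E_1$ contributes $[\gamma_1,\overline\tau]$ if $\gamma_0=0$ and (3) holds, and nothing otherwise. Symmetrically, $E_1\subseteq E_0$ contributes $[\underline\tau,-\gamma_0]$ exactly when $\gamma_1=0$ and (3) holds. The identified set is the union. $\square$

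**Proof (Proposition 5).** (i) Insert the numbers $H_d(y)$ one at a time into the ordered list of the values $F(x)$. This gives at most $(J+2M)^{2M}$ orderings. Fix one and impose it by weak inequalities.

The masses of $\Gamma$ are then linear in $(H_0,H_1)$, and (a) and (b) of Proposition 2 are linear conditions. Condition (c) becomes linear when $\nu_0\vee\nu_1$ is replaced by an auxiliary array that is at least $\nu_0$ and $\nu_1$. Both parameters are linear on the resulting compact polytope.

(ii) We reduce from 3-SAT with three distinct variables per clause, which is NP-complete (Garey and Johnson, 1979). Take a formula with variables $1,\dots,n$ and $m$ clauses. Enlarge it by adding a new unnegated variable $0$ to every clause.

*The data.* The baseline values are $1,\dots,J$, with $J=2n+3+m$. They are of three kinds.

- The odd values up to $2n+3$ are *separators*, with $a(x)=0$.
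- The value $2k+2$ represents variable $k$, with $a(x)=m+1$.
- The last $m$ values represent the clauses, with $a(x)=3$.

Put $e_j(x)=1$ if $j$ represents a variable that appears unnegated in clause $x$. Put $e_j(x)=-1$ if it appears negated, and $e_j(x)=0$ in all other cases.

Each arm has $2J$ respondents and $a(x)$ attritors at baseline value $x$. Let $N$ be the size of an arm. Let $\mathbb Y=\{y_0<\dots<y_J\}$, where $y_2-y_1=1$ and every other gap is $1/(2NJ)$. In arm $g$, the number of respondents with $Y_0=x$ and $Y_1<y_j$ is

$$2j-1+g\,e_j(x),\qquad j=1,\dots,J.$$

These numbers are nondecreasing in $j$ and lie in $[0,2J]$, so they define a frequency table.

For a compatible structure, define

$$A_g(x,j)=N\,P(Y_0=x,Y_1(g)<y_j,R(g)=0),$$

$$D_j(x)=e_j(x)+A_1(x,j)-A_0(x,j).$$

Then $D_j(x)/N=P(Y_0=x,Y_1(1)<y_j)-P(Y_0=x,Y_1(0)<y_j)$. By comonotonicity, either $D_j\ge0$ everywhere or $D_j\le0$ everywhere. By the choice of the gaps,

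$$\Big|\text{ATE}+N^{-1}\sum_xD_2(x)\Big|<\frac1{2N}.\tag{7}$$

*An unsatisfiable formula forces a negative ATE.* In either arm, the number of respondents below $y_j$ lies strictly between $2J(j-1)$ and $2Jj$, because $m<J$. Hence (1) gives

$$\sum_{x<j}a(x)\le\sum_xA_g(x,j)\le\sum_{x\le j}a(x).$$

For a separator $j$, it follows that $\sum_xD_j(x)=0$. Thus $D_j=0$ and $A_0(\cdot,j)=A_1(\cdot,j)$.

For a variable $j$, the number $B(x,j)=A_g(x,j+1)-A_g(x,j-1)$ therefore does not depend on $g$. Since $A_g(x,\cdot)$ is nondecreasing,

$$|D_j(x)-e_j(x)|\le B(x,j),\qquad \sum_{j\text{ a variable}}B(x,j)\le a(x).$$

Call variable $j$ true if $D_j\ge0$, and false otherwise. A false literal of variable $j$ in clause $x$ forces $B(x,j)\ge1$.

If the original formula is unsatisfiable, some clause $x$ has three false original literals. Then $B(x,2)=0$, so $D_2(x)=1$. Hence $D_2\ge0$ everywhere and its sum is at least one. By (7), the ATE is negative.

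*A satisfying assignment gives a structure.* Take any assignment satisfying the enlarged formula. Put $B_0(x,j)=1$ if clause $x$ contains a false literal of variable $j$. Put $B_0(2,2)=1$, and $B_0=0$ elsewhere. The row and column sums of $B_0$ are at most the corresponding $a(\cdot)$. As in (4), increase $B_0$ to a matrix $B$ whose row and column sums equal $a(\cdot)$.

Set $(z_0,z_1)=(0,B_0)$ in the columns of true variables, $(B_0,0)$ in those of false variables, and $(0,0)$ elsewhere.

Form a population of total mass $N$ with an extra label $X'$. Give the cell $(Y_0,X')=(x,j)$ mass $2+B(x,j)$. In that cell, let $Y_1(g)=y_{j-1}$ on a subset of mass $1+g\,e_j(x)+z_g(x,j)$, and let $Y_1(g)=y_j$ on the rest. Nest the two subsets. Their masses differ by $D_j(x)=e_j(x)+z_1(x,j)-z_0(x,j)$, which has one weak sign as $x$ varies. Thus $X'$, $Y_1(0)$ and $Y_1(1)$ are pairwise comonotone.

In each cell, let $R(g)=1$ on mass $1+g\,e_j(x)$ with $Y_1(g)=y_{j-1}$, and on mass $1-g\,e_j(x)$ with $Y_1(g)=y_j$. This reproduces the data. In each arm, $X'$ and $Y_0$ have the same law among respondents and among attritors. Comonotonicity then gives (b) of Proposition 2, and (c) holds by construction.

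The enlarged formula is satisfied by making variable $0$ true, so the data are always compatible with the assumptions. If the original formula is satisfiable, we may make variable $0$ false. Then $\sum_xD_2(x)=-1$, and the ATE is positive by (7). $\square$

**Verification (Example 3).** Measure mass in units of $1/20$. In each arm nine respondents have $Y_1\le1$, so by (1) exactly one unit of attritors does. Hence $H_0(1)=H_1(1)$, and the events $\{Y_1(0)\le1\}$ and $\{Y_1(1)\le1\}$ coincide. These attritors therefore have the same baseline composition $(\beta,0,1-\beta)$ in both arms.

Let $D(x)$ be the mass with $Y_0=x$ and $Y_1(1)=0$, less the mass with $Y_0=x$ and $Y_1(0)=0$. Then

$$|D(0)-1|\le\beta,\qquad D(1)=0,\qquad |D(2)+1|\le1-\beta.$$

Comonotonicity requires a common weak sign. If $D\ge0$, then $\beta=0$ and $D=(1,0,0)$. If $D\le0$, then $\beta=1$ and $D=(0,0,-1)$. The ATE is $-\sum_xD(x)/20=\mp0.05$.

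Both values are attained. In the constructions below, treatment has no effect on any unit other than the one stated, and the other units respond in both arms.

- For $-0.05$: at baseline $0$, one always-responding unit has $(Y_1(0),Y_1(1))=(1,0)$, and one unit with outcome $2$ never responds. At baseline $2$, one unit with outcome $1$ drops out only under control, and one with outcome $0$ only under treatment.
- For $0.05$: at baseline $2$, one always-responding unit has $(Y_1(0),Y_1(1))=(0,1)$, and one unit with outcome $2$ never responds. At baseline $0$, one unit with outcome $0$ drops out only under control, and one with outcome $1$ only under treatment.

Both populations reproduce the table. In each arm and for each $d$, between two and four respondents and at most one attritor have $Y_1(d)=0$. Nine respondents and one attritor have $Y_1(d)\le1$. These pairs are comparable with the cumulative baseline pairs $(0,0)$, $(6,1)$, $(12,1)$ and $(18,2)$, so Proposition 2 applies. $\square$
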